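\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{Universality of Zero-Padded Neural ODEs via Two Shears}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Padding the input with zeros enlarges the class of invertible mappings available to a Neural ODE. Zhang, Gao, Unterman and Arodz showed that $p$ zeros suffice for every homeomorphism $h$ in dimension $p$. Here, we prove their theorem by writing down one vector field, which carries $[x,0]$ to $[x,h(x)-x]$ and then to $[h(x),0]$ along two straight segments. The field is defined everywhere, and its solutions are explicit and unique without any Lipschitz assumption. The shortest related constructions known to us have three stages. Ours has two, and we show that one is not enough in general.
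\end{abstract}

\section{Introduction}

A Neural ODE block, or ODE-Net \cite{CRBD18}, takes a vector $z(0)\in\R^q$, evolves it by
\begin{equation}\label{eq:ode}
\frac{\mathrm{d}z}{\mathrm{d}t}=F(z,t),\qquad 0\le t\le 1,
\end{equation}
and returns $\phi_1(z(0))=z(1)$. Such a block is invertible, because time can be reversed. Since its solutions cannot meet, it is unable to represent even $x\mapsto -x$ on the line. A standard remedy is to append zeros to the input \cite{DDT19}. Zhang, Gao, Unterman and Arodz \cite[Theorem~2]{ZGUA20} showed that for any homeomorphism $h:\X\to\X$, with $\X\subset\R^p$, some ODE-Net of dimension $2p$ satisfies
\begin{equation}\label{eq:goal}
\phi_1([x,0])=[h(x),0]\qquad\text{for all }x\in\X.
\end{equation}
We write $[u,v]$ for the concatenation of $u,v\in\R^p$, and say that a model satisfying \eqref{eq:goal} \emph{realizes} $h$.

\subsection{Existing Constructions}

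Two kinds of construction bear on this theorem.

\paragraph{Prescribed Paths}
The proof in \cite{ZGUA20} assigns to each $x$ a curve $[x+f(t)\delta_x,\,g(t)\delta_x]$, where $\delta_x=h(x)-x$. It shows by a case analysis that the curves do not collide, argues that their velocities form a continuous field, and extends that field to the whole space. An extension that is merely continuous need not have unique solutions, so uniqueness requires a further argument. Later work treats manifolds \cite{APO24} and exact representation by other ODE architectures \cite{KK23}.

\paragraph{Shears}
In topology, Klee's trick \cite{Kle55} uses $h$ and $h^{-1}$ to perform the shears $[x,0]\mapsto[x,h(x)]\mapsto[0,h(x)]$. A third map is then needed to return to the original subspace; see \cite[Chapter~7]{Pet09}. Erasing an input by means of the inverse function is also a basic device of reversible computation \cite{Ben73}. The work closest to ours is that of Koehler, Mehta and Risteski \cite{KMR21}, who use three coupling layers,
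\[
[x,0]\mapsto[x,h(x)]\mapsto[h(x),h(x)]\mapsto[h(x),0],
\]
with translation maps $h$, $I-h^{-1}$ and $-I$, where $I$ is the identity. They state this for coupling networks, but running the layers in turn in continuous time gives the simplest earlier route to \eqref{eq:goal} that we know.

\subsection{Our Contribution}

We prove the theorem of \cite{ZGUA20} with two shears,
\[
[x,0]\mapsto[x,h(x)-x]\mapsto[h(x),0].
\]
The first preserves $u$, and the second preserves $u+v$. In the coordinates $(u,u+v)$ the padded inputs lie on the diagonal, and the path reads $(x,x)\mapsto(x,h(x))\mapsto(h(x),h(x))$. This is one step of a cobweb diagram: vertically to the graph of $h$, then horizontally to the diagonal.

Passing through the graph is Klee's idea, and our two displacement maps $h-I$ and $I-h^{-1}$ occur in \cite{ZGUA20} and \cite{KMR21}, respectively. What we add is the choice of directions, which makes the path end in the subspace where it began and so removes the third stage. Compared with \cite{ZGUA20}, there are no collisions to exclude and no field to reconstruct from paths. For $\X=\R^p$, the only analytic tool is the fundamental theorem of calculus.

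The proof is that of Theorem~\ref{thm:main}, and it uses no other result of this paper. The remaining results show that its conventions cannot be tightened, and transfer it to finite networks and to invertible residual networks.

\section{Background on ODEs, Extensions, and Approximation}

This section fixes the model and states the textbook facts that we use.

\subsection{ODE-Nets and Their Flows}

We call $F:\R^q\times[0,1]\to\R^q$ \emph{well posed} if exactly one differentiable solution of \eqref{eq:ode} on $[0,1]$ passes through each point of $\R^q\times[0,1]$. A \emph{$q$-ODE-Net} is the time-one map $\phi_1$ of a well-posed field; it is a bijection of $\R^q$. The field may depend on time, as it does in the definition and in the proof of Theorem~2 in \cite{ZGUA20}. It is \emph{autonomous} if it does not. As in \cite{ZGUA20,KK23}, exact statements treat $F$ as a freely chosen function, to be approximated by a finite network afterwards.

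\subsection{Standard Facts}

Theorem~\ref{thm:main} uses only fact (A), and only when $\X\neq\R^p$.
\begin{itemize}
\item[(A)] A continuous map from a closed subset of $\R^p$ to $\R^p$ extends continuously to $\R^p$ (Tietze).
\item[(B)] A Lipschitz map from any subset of $\R^p$ to $\R^p$ extends to $\R^p$ with the same Euclidean Lipschitz constant (Kirszbraun).
\item[(C)] The solutions of a continuous well-posed field depend continuously on time and initial data. In particular, $\phi_1$ is a homeomorphism \cite[Chapter~V]{Har02}.
\item[(D)] For a continuous autonomous planar field with unique solutions, a nonempty compact invariant set without stationary points contains a periodic orbit (Poincar\'e--Bendixson, \cite[Chapter~VII]{Har02}).
\item[(E)] Every continuous map between Euclidean spaces is a limit, uniformly on compact sets, of ReLU networks with one hidden layer \cite{LLPS93}.
\end{itemize}

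\section{Realization of Homeomorphisms by Neural ODEs}

We first identify what cannot be required of the vector field, and then give the construction.

\subsection{Restricting the Vector Field Excludes Some Homeomorphisms}

A single autonomous stage does not suffice, even after padding. Related obstructions without padding appear in \cite{ZGUA20,LLZ26}.

\begin{theorem}\label{thm:auto}
Let $\X\subset\R$ be nonempty and compact, and let $h:\X\to\X$ be a homeomorphism without periodic points. No $2$-ODE-Net with a continuous autonomous field realizes $h$.
\end{theorem}
\begin{proof}
Suppose that one does, with flow $\phi_t$, and put $Z=\X\times\{0\}$. Since $\phi_1(Z)=Z$, the compact set $M=\bigcup_{0\le t\le1}\phi_t(Z)$ is invariant, and every orbit in $M$ meets $Z$. A stationary point in $M$ would give a fixed point of $h$. By (D), some $[x,0]\in Z$ therefore lies on a periodic orbit $\Gamma$. Its period is irrational, because $x$ is not periodic for $h$. Hence the points $\phi_n([x,0])=[h^n(x),0]$, $n\ge0$, are dense in $\Gamma$. This places the simple closed curve $\Gamma$ inside a line, which is impossible.
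\end{proof}

An example of such an $h$ is addition of $1$ on the $2$-adic integers, identified with the Cantor set. For domains that are not closed, continuity of the field is itself a restriction.

\begin{theorem}\label{thm:closure}
If an ODE-Net with a continuous field realizes a homeomorphism $h:\X\to\X$, then $h$ extends to a homeomorphism of the closure $\overline{\X}$.
\end{theorem}
\begin{proof}
By (C), $\phi_1$ is a homeomorphism of $\R^{2p}$. It maps $\X\times\{0\}$ onto itself, and so it maps $\overline{\X}\times\{0\}$ onto itself.
\end{proof}

This excludes $h(x)=1/x$ on $(0,\infty)$. Thus an exact statement covering every $\X$ cannot always provide a continuous field, and even for compact $\X$ a continuous field may have to depend on time.

\subsection{Two Shears in Twice the Dimension Realize Every Homeomorphism}

We now prove the main theorem of \cite{ZGUA20}.

\begin{theorem}\label{thm:main}
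Let $\X\subset\R^p$ and let $h:\X\to\X$ be a homeomorphism. Some $2p$-ODE-Net satisfies $\phi_1([x,0])=[h(x),0]$ for all $x\in\X$. If $\X$ is closed, in particular if $\X=\R^p$, its field can be taken continuous.
\end{theorem}
\begin{proof}
Put $\alpha=h-I$ and $\beta=I-h^{-1}$ on $\X$. Extend both to $\R^p$, continuously by (A) if $\X$ is closed, and by zero otherwise. Define
\begin{equation}\label{eq:field}
F([u,v],t)=|4-8t|\cdot
\begin{cases}
[\,0,\ \alpha(u)\,], & 0\le t\le \tfrac12,\\[2pt]
[\,\beta(u+v),\ -\beta(u+v)\,], & \tfrac12\le t\le 1.
\end{cases}
\end{equation}
The scalar factor has integral $1$ over each half of $[0,1]$. It vanishes at $t=\frac12$, so $F$ is continuous when $\alpha$ and $\beta$ are.

Motion in a direction $[0,a]$ preserves $u$, and motion in a direction $[b,-b]$ preserves $u+v$. On each half, the bracketed vector is therefore constant along any solution, and moving along this constant vector at rate $|4-8t|$ is a solution. This gives exactly one solution through each point on each half. The halves join with zero velocity, so $F$ is well posed.

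Each half thus adds its bracketed vector to the state. Since $\beta(h(x))=h(x)-x$ for $x\in\X$, the states at times $0$, $\frac12$ and $1$ are
\[
[x,0]\ \mapsto\ [x,\ h(x)-x]\ \mapsto\ [h(x),0].\qedhere
\]
\end{proof}

If $h$ extends to a homeomorphism of $\overline{\X}$, we can apply the theorem to that extension. By Theorem~\ref{thm:closure}, formula \eqref{eq:field} therefore supplies a continuous field whenever one exists at all.

The second paragraph of the proof used no property of $\alpha$ or $\beta$. Denote the two bracketed vectors in \eqref{eq:field} by $V_1(z)$ and $V_2(z)$, where $z=[u,v]$. For arbitrary $\alpha,\beta$ and all $c\in\R$ we have
\begin{equation}\label{eq:shear}
V_i(z+cV_i(z))=V_i(z),\qquad \phi_1=(I+V_2)\circ(I+V_1).
\end{equation}
We may consequently replace $\alpha$ and $\beta$ by networks and read off the error.

\begin{corollary}\label{cor:net}
Let $\X\subset\R^p$ be arbitrary, $h:\X\to\X$ a homeomorphism, $K\subset\X$ compact, and $\varepsilon>0$. Some $2p$-ODE-Net whose field is a ReLU network in $(z,t)$ with one hidden layer satisfies $\|\phi_1([x,0])-[h(x),0]\|<\varepsilon$ for all $x\in K$.
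\end{corollary}
\begin{proof}
By (A), extend $h-I$ from $K$ and $I-h^{-1}$ from $h(K)$ to continuous maps $\alpha$ and $\beta$. By (E), choose ReLU networks $\alpha_n\to\alpha$ and $\beta_n\to\beta$, uniformly on compact sets, and let $F_n$ be the field \eqref{eq:field} built from them. By \eqref{eq:shear}, its time-one map sends $[x,0]$ to
\[
[x+b_n,\ a_n-b_n],\qquad\text{where } a_n=\alpha_n(x),\quad b_n=\beta_n(x+a_n).
\]
Uniformly on $K$, we have $a_n\to h(x)-x$. Since $\beta$ is uniformly continuous on balls, also $b_n\to\beta(h(x))=h(x)-x$ uniformly. Fix $n$ for which the error is below $\varepsilon/2$.

It remains to absorb the time factor into the network. The field $F_n$ is continuous and $L$-Lipschitz in $z$ for some $L$. Let $B$ be a closed ball containing the unit neighborhood of all its paths from $K\times\{0\}$. Take a network as in (E) within $\eta$ of $F_n$ on $B\times[0,1]$, where $\eta e^L<\min(1,\varepsilon/2)$. This network is globally Lipschitz, hence well posed. By Gr\"onwall's inequality, its paths from $K\times\{0\}$ stay within $\eta e^L$ of those of $F_n$ while they remain in $B$. They therefore never leave $B$, and the additional error is below $\varepsilon/2$.
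\end{proof}

The construction can be fitted to samples $(x,y)$ with $y=h(x)$ by two regressions with a common target, $\alpha(x)\approx y-x$ and $\beta(y)\approx y-x$. Neither needs an ODE solver. Whatever the quality of the fit, the model \eqref{eq:field} has the exact inverse $(I-V_1)\circ(I-V_2)$ on $\R^{2p}$.

\section{Realization of Homeomorphisms by i-ResNets}

An i-ResNet \cite{BGC19} is a finite composition of layers $I+f$ with $\Lip(f)<1$. Cutting our two segments into short steps gives such a network.

\begin{corollary}
A homeomorphism $h:\X\to\X$, with $\X\subset\R^p$, is realized by an i-ResNet on $\R^{2p}$ if and only if $h$ and $h^{-1}$ are Lipschitz.
\end{corollary}
\begin{proof}
If they are, (B) gives Lipschitz extensions $\alpha$ and $\beta$, so $V_1$ and $V_2$ are Lipschitz. For an integer $n>\max_i\Lip(V_i)$, each $I+V_i/n$ is an admissible layer. By \eqref{eq:shear}, its $n$-th iterate is $I+V_i$, so $2n$ layers give $\phi_1$. Conversely, a layer $I+f$ multiplies distances by a factor between $1-\Lip(f)$ and $1+\Lip(f)$. Every i-ResNet is therefore bi-Lipschitz, and so is any $h$ that it realizes.
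\end{proof}

This differs from the companion statement \cite[Theorem~6]{ZGUA20}, whose hypothesis and layer count involve only $\Lip(h)$. Our layer count also depends on $\Lip(h^{-1})$. The corollary shows that for exact realization this constant must at least be finite.

\end{document}
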